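\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\bf Accuracy of the random energy version for a system of\\ two Derrida's $P$-spin models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip

We calculate the error made in the mean of $\ln Z$ when $P$-spin Hamiltonians are replaced by random energy models, at fixed positive temperature and without ferromagnetic bias. For one model, its minimum over $P$ is asymptotic to an explicit constant times $N^{5/2}2^{-N}$. For two models with fixed absolute overlap, in the phases where one subsystem freezes first, its minimum over odd $P$ is asymptotic to an explicit constant times $N^2/D$, where $D$ is the number of permitted partners of a configuration. The best odd $P$ is then at a distance of order $\sqrt N$ from $N/2$.

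\vspace{8mm}

Derrida obtained the random energy model (REM) as the large $P$ limit of an Ising model with random $P$-spin couplings \cite{De}, and Gross and M\'ezard recovered its solution with replicas \cite{GM}. Sourlas connected these models with optimal codes \cite{So}. To treat correlated sources, Allakhverdian and Saakian \cite{AS} tied the configurations of two such models by a constraint, and calculated the free energy after replacing both Hamiltonians by REMs. They also suggested, apparently following \cite{Sa}, that for one model this replacement may be exponentially accurate when $P=N/2$. In this work we prove the suggestion for odd $P$ and find the best accuracy that any $P$ can give. We then show that a constraint changes both the accuracy and the best odd $P$.

The rigorous results for fixed $P$ concern the low temperature phase \cite{Ta0}, power corrections at high temperature \cite{BKL,BS}, and the limiting free energy under an overlap constraint \cite{Pa}. They do not cover $P$ of order $N$. The normal comparison inequality \cite{LS} is linear in the absolute values of the correlations, whose average at $P=N/2$ is $2^{-N/2+o(N)}$. Gaussian correlation inequalities \cite{Si,Ro} give a one-sided comparison, and their quantitative form \cite{DNS} bounds the gap below by second Hermite coefficients, with a logarithmic loss. We need a two-sided formula without such a loss (Lemma 3). For even $P$ we borrow the idea of centering by an exponential tilt from Mulgund's proof of the weak simplex conjecture \cite{Mu}.

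\medskip
Let $\sigma\in\{-1,1\}^N$ and $\sigma_A=\prod_{a\in A}\sigma_a$. For $1\le P\le N$ put
\[
M=2^N,\qquad n=\binom NP,\qquad k=N-2P,\qquad
X_\sigma=n^{-1/2}\sum_{|A|=P}g_A\sigma_A ,
\]
where the $g_A$ are independent standard Gaussians. Let $Y$ be an independent copy of $X$, and let $C_{\sigma\tau}\in\{0,1\}$ mark the permitted pairs. In the normalization of \cite{AS},
\begin{equation}
Z=\sum_{\sigma,\tau}C_{\sigma\tau}\,e^{\lambda_1X_\sigma+\lambda_2Y_\tau},
\qquad \lambda_1=B\sqrt{N/2},\qquad \lambda_2=J\lambda_1 .
\end{equation}
The inverse temperature $B>0$ and the ratio $J>0$ are fixed, and $B_c=2\sqrt{\ln2}$. In the REM version all $2M$ variables $X_\sigma,Y_\tau$ are independent standard Gaussians. Its error is
\[
\Delta=\E_{\rm REM}\ln Z-\E_P\ln Z .
\]
We write $\Delta^0$ for the same difference for one model, $Z=\sum_\sigma e^{\lambda_1X_\sigma}$.

\begin{theorem}
For every fixed $B>0$, as $N\to\infty$,
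\begin{equation}\label{one}
\min_{1\le P\le N}\Delta^0\sim\sqrt{\frac\pi2}\;\frac{B\min(B,B_c)^3}{16}\;N^{5/2}\,2^{-N}.
\end{equation}
Every sequence of odd $P$ with $k=O(1)$ has this asymptotic error. For some $c>0$ and all large $N$, we have $\Delta^0\ge 2^{-N}e^{c|k|}$ for all odd $P$ and $\Delta^0\ge2^{-N}e^{cN}$ for all even $P$.
\end{theorem}

\begin{theorem}
Let all row and column sums of $C$ be at least $D=2^{hN+o(N)}$, where $0<h\le1$. If $P$ is odd and $|k|\le N^{2/3}$, then $|\Delta|\le e^{o(N)}/D$, uniformly in $C$. If moreover $h<1$, $k=O(1)$ and $C_{\sigma\tau}=C_{-\sigma,\tau}=C_{\sigma,-\tau}$, then $|\Delta|=O(N^2/D)$.
\end{theorem}

The next example shows that no odd $P$ improves these bounds. Fix $0<q<1$, take integers $d_0$ with $d_0/N\to(1-q)/2$, and set
\begin{equation}\label{ov}
C_{\sigma\tau}=1\quad\Longleftrightarrow\quad|\sigma\cdot\tau|=N-2d_0 .
\end{equation}
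The row and column sums are $D=2\binom N{d_0}=2^{hN+o(N)}$, where $h<1$ is the binary entropy of $(1-q)/2$. We take $J^2<h$ and $B>B_c$. In \cite{AS} this is the mixed phase together with the spin glass phase below it. Put
\[
m=\min\Big(1,\frac{B_c\sqrt h}{BJ}\Big),\qquad \zeta=\frac{(mBJ)^2}2,\qquad \omega=\sqrt{1-q^2}\,\cos\theta ,
\]
so that $mB>B_c$, and for $z\ge0$ define
\begin{equation}\label{G}
G(z)=\frac1\pi\int_0^\pi\frac{e^{z\omega/(1+\omega)}}{\sqrt{1-\omega^2}}\,d\theta-1
+\frac{1-q^2}{2\zeta^2}\Big[\cosh\big(\zeta(z-1)\big)-1-\frac{\zeta^2(z-1)^2}2\Big].
\end{equation}

\begin{theorem}
Let $C$ be given by (\ref{ov}), let $J^2<h$ and $B>B_c$, and let $P$ be odd. If $k^2/N\to z<\infty$, then
\begin{equation}\label{two}
\Delta\sim\frac{\zeta^2}{2m}\Big(1-\frac{B_c}{mB}\Big)\,G(z)\,\frac{N^2}D .
\end{equation}
If $k^2/N\to\infty$, then $D\Delta/N^2\to+\infty$. The function $G$ is positive and has a unique minimum point $z_*$, with $z_*>0$. Hence the least error over odd $P$ is given by (\ref{two}) with $z=z_*$, and every minimizer satisfies $|P-N/2|\sim\frac12\sqrt{z_*N}$.
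\end{theorem}

Below $N$ is large, $\lambda$ is $\lambda_1$ or $\lambda_2$, and $\xi$ is a standard Gaussian with density $\varphi$. The letters $c,K$ denote positive constants which depend only on the fixed parameters and may change from line to line. We use the following known facts. In (A) and (B), the $X_i$ are jointly Gaussian and standard, and the $f_i\ge0$ are even and nonincreasing on $[0,\infty)$.

\begin{itemize}
\item[(A)] Let $(\rho_{ij})$ be a correlation matrix. If $\E X_iX_j=t_it_j\rho_{ij}$ for $i\ne j$, then $\E\prod f_i(X_i)$ is nondecreasing in each $t_i\in[0,1]$ (\v Sid\'ak \cite{Si}).
\item[(B)] For any partition of the indices into blocks, $\E\prod f_i(X_i)$ is at least the product of the corresponding averages over the blocks (Royen \cite{Ro}).
\item[(C)] For a centered Gaussian vector $V$ and weights $w_\sigma\ge0$, the average of $\exp(-\sum w_\sigma e^{V_\sigma-\E V_\sigma^2/2})$ does not decrease when the covariance matrix increases entrywise (Kahane \cite{Ka}).
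\item[(D)] Marginals of log-concave functions are log-concave (Pr\'ekopa \cite{Pr}).
\item[(E)] A REM with $e^{a^2/2+o(N)}$ levels, where $a/\sqrt N$ is a positive constant, has
\[
\E\ln\sum e^{\lambda X_\sigma}=\max_{0\le x\le a}\Big(\frac{a^2-x^2}2+\lambda x\Big)+o(N).
\]
For $M$ levels at inverse temperature $B'>B_c$, the mean sum of the squared Gibbs weights tends to $1-B_c/B'$ (\cite{De}; \cite{Ta}, Chapter 1).
\end{itemize}

We also record the correlations. At Hamming distance $d$ we have $\E X_\sigma X_\tau=\rho(d)$, a normalized Krawtchouk polynomial. It satisfies $|\rho(N-d)|=|\rho(d)|$ and
\begin{gather}
\sum_d\binom Nd\rho(d)x^d=(1-x)^P(1+x)^{N-P},\qquad \sum_d\binom Nd\rho(d)^2=\frac Mn,\label{gen}\\
k\rho(d)=(N-d)\rho(d+1)+d\rho(d-1),\qquad \rho(1)=\frac kN,\qquad\rho(2)=\frac{k^2-N}{N(N-1)} .\label{rec}
\end{gather}
Since $X_{-\sigma}=(-1)^PX_\sigma$, we choose one representative $i$ from each of the $L=M/2$ pairs $\{\sigma,-\sigma\}$. Let $R=(\rho_{ij})$ be their correlation matrix. For odd $P$, orthogonality of the characters shows that $R$ is $L/n$ times a projection, so
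\begin{equation}\label{row}
\|R\|=\sum_j\rho_{ij}^2=L/n .
\end{equation}
If $|k|\le N^{2/3}$, then
\begin{equation}\label{max}
L/n=e^{o(N)},\qquad \max_{i\ne j}|\rho_{ij}|\le(|k|+2)/N .
\end{equation}
Indeed, (\ref{rec}) carries the second bound from $d=1,2$ up to $d=N/3$, and (\ref{gen}) makes $\rho(d)$ exponentially small for $N/3\le d\le 2N/3$. If $k=O(\sqrt N)$, then $L/n$ is of order $\sqrt N$, and (\ref{gen}) gives
\begin{equation}\label{far}
\rho(d)=O(N^{-5/4})\qquad(3\le d\le N-3).
\end{equation}

As in \cite{De,AS}, we work with $\Psi(s)=\E e^{-sZ}$. For two partition functions,
\begin{equation}\label{log}
\E\ln Z'-\E\ln Z=\int_0^\infty\big(\E e^{-sZ}-\E e^{-sZ'}\big)\frac{ds}s .
\end{equation}

\medskip
We begin with the factor that one pair $\{\sigma,-\sigma\}$ contributes to $e^{-sZ}$ when $P$ is odd. Put
\[
U_s(x)=2s\cosh\lambda x,\qquad f_s=e^{-U_s},\qquad\chi_s=1-f_s,\qquad p(s)=\E\chi_s(\xi).
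\]
The function $p$ is increasing and concave, with $p(0)=0$. Since $Ue^{-U}\le1-e^{-U}$,
\begin{equation}\label{der}
|f_s'|\le\lambda\chi_s,\qquad U_s''f_s\le\lambda^2\chi_s .
\end{equation}
Let $\Pi_s$ be the probability measure with density $\chi_s\varphi/p(s)$, and put
\[
v_s=\lambda^{-1}\max(0,-\ln s),\qquad x_s=\min(\lambda,v_s).
\]

\begin{lemma}
For all $s,y>0$,
\begin{gather}
\Pi_s\big\{\big||x|-x_s\big|>y\big\}\le4\,\Prob(|\xi|>y),\label{conc}\\
\tfrac12\Prob(|\xi|>v_s)\le p(s)\le4e^{-x_s^2/2}.\label{pb}
\end{gather}
Uniformly for $s\le1$,
\begin{equation}\label{slope}
\lambda\,\frac{d\ln p}{d\ln s}=x_s+O(1)=\min\Big(\lambda,\sqrt{2\ln(1/p)}\Big)+O(1).
\end{equation}
\end{lemma}

\noindent{\it Proof.} The function $\chi_s$ is within a factor 2 of $\min(1,se^{\lambda|x|})$. On $x\ge0$, the product of the latter with $\varphi$ is proportional to $\varphi(x-x_s)\,e^{-xx_s}\min(1,se^{\lambda x})$. The factor after $\varphi(x-x_s)$ does not increase as $x$ moves away from $x_s$ in either direction. This gives (\ref{conc}).

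The lower bound in (\ref{pb}) is immediate, and the upper bound follows from $\chi_s\le2e^{x_s(|x|-x_s)}$. Together they give the second equality in (\ref{slope}). Finally, $sp'=\E U_sf_s$ and $|\chi_s'|=\lambda(U_s-2se^{-\lambda|x|})f_s$. Integration by parts gives
\[
\E|\xi|\chi_s(\xi)=2\varphi(0)\chi_s(0)+\E|\chi_s'(\xi)|=\lambda sp'+O(s).
\]
Divide by $p\ge s/2$ and use (\ref{conc}). \eop

Next we take several levels. For standard Gaussians $X,X'$ with correlation $\rho$, put
\[
\gamma(\rho)=\frac{{\rm Cov}\big(f_s(X),f_{s'}(X')\big)}{p(s)p(s')} .
\]
This is nonnegative by (A).

\begin{lemma}
{\rm(a)} Let $V$ be a centered Gaussian vector of dimension at most 4 with $|\E V_aV_b-\delta_{ab}|\le r\le1/10$. For $s_a\in(0,\infty]$, with $\chi_\infty=1$,
\[
\E\Big[(1+|V|^2)\prod_a\chi_{s_a}(V_a)\Big]\le KNe^{KNr}\prod_ap(s_a).
\]
{\rm(b)} For $|\rho|\le1/10$,
\[
\gamma(\rho)=\cosh(\rho x_sx_{s'})-1+O\big(\rho^2N^{3/2}e^{KN|\rho|}\big)\le KN^2\rho^2e^{KN|\rho|}.
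\]
{\rm(c)} For $s=s'$ and all $|\rho|\le1$,
\[
\gamma(\rho)\ge\tfrac12\rho^2(x_s^4-KN^{3/2}),\qquad 1+\gamma(\rho)\ge c\,e^{|\rho|x_s^2/4}.
\]
\end{lemma}

\noindent{\it Proof.} (a) The density of $V$ is at most $Ke^{2r|x|^2}$ times the standard one. Use $x^2\le2\lambda^2+2(|x|-x_s)^2$ in each coordinate, and then (\ref{conc}).

(b) We have $1+\gamma=\iint\Lambda_\rho\,d\Pi_s\,d\Pi_{s'}$, where
\[
\Lambda_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)} .
\]
Both measures are even, so we may replace $\Lambda_\rho$ by $(\Lambda_\rho+\Lambda_{-\rho})/2$. This differs from $\cosh\rho xy$ by at most $K\rho^2(1+x^2+y^2)e^{|\rho|(x^2+y^2)}$. To pass from $xy$ to $x_sx_{s'}$, use (\ref{conc}) and
\[
|\cosh a-\cosh b|\le\tfrac12|a^2-b^2|\cosh\max(|a|,|b|).
\]

(c) By the Hermite expansion, $\gamma$ is a power series in $\rho^2$ with nonnegative coefficients. Part (b) estimates its first coefficient, which proves the first bound. For $0\le\rho\le1/2$ we have $\Lambda_\rho\ge ce^{\rho x_s^2/2}$ on $[x_s-2,x_s+2]^2$. This square has measure at least $1/16$ by (\ref{conc}). For $|\rho|>1/2$ use monotonicity in $|\rho|$. \eop

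Now we pass to all the levels. For a correlation matrix $R$ and functions $f_i=f_{s_i}$, write $\chi_i=\chi_{s_i}$, $p_i=p(s_i)$, $x_i=x_{s_i}$, and let $\gamma_{ij}$ be the value of $\gamma$ for the pair $i,j$. Indices with $s_i=0$ are omitted. Put
\[
\Psi_R=\E\prod_if_i(X_i),\qquad\mu=\sum_ip_i,\qquad
\Gamma=\sum_{i<j}p_ip_j\gamma_{ij},\qquad b=\max_i\sum_{j\ne i}\rho_{ij}^2p_j .
\]
For the identity matrix, $\Psi_I=\prod(1-p_i)$.

\begin{lemma}
For any correlation matrix with $|\rho_{ij}|\le r\le1/10$ for $i\neq j$,
\[
\big|e^{-\Gamma}\Psi_R-\Psi_I\big|\le KN^4e^{KNr}\mu^{3/2}b^{1/2}(b+p_{\max}).
\]
\end{lemma}

\noindent{\it Proof.} Let $\Psi_t,\Gamma_t$ correspond to the matrix $(1-t)I+tR$, and let $\E$ refer to this matrix. Gaussian interpolation gives
\begin{equation}\label{int}
\frac{d\Psi_t}{dt}=\sum_{i<j}\rho_{ij}\E\big[f_i'f_j'H_{ij}\big],\qquad
\frac{d\Gamma_t}{dt}=\sum_{i<j}\rho_{ij}\E\big[f_i'f_j'\big],
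\end{equation}
where $H_{ij}=\E[\prod_{a\ne i,j}f_a\mid X_i,X_j]$.

Fix $i,j$ and write $X_a=\bar X_a+\tilde X_a$, where $\bar X_a=\E[X_a\mid X_i,X_j]$. The vector $\tilde X$ is independent of $X_i,X_j$, and
\[
\bar X_a^2\le2(\rho_{ia}^2+\rho_{ja}^2)(X_i^2+X_j^2),\qquad \E\bar X_a^2\le r .
\]
Averaging over $\tilde X$ only, put $H(\theta)=\tilde\E\prod_{a\neq i,j}f_a(\tilde X_a+\theta\bar X_a)$. Then $H(1)=H_{ij}$, and $H(0)$ is not random. The function $H$ is even, and it is log-concave by (D). Hence $H(1)\le H(0)$ and $H'(0)=0$.

In $H''$ we drop the nonnegative term containing $(\sum_a\bar X_aU_a')^2$ and use (\ref{der}). This gives
\[
0\le H(0)-H_{ij}\le\lambda^2\sum_{a\ne i,j}\bar X_a^2\int_0^1\tilde\E\chi_a(\tilde X_a+\theta\bar X_a)\,d\theta .
\]
Lemma 2(a) applies to $(X_i,X_j,\tilde X_a+\theta\bar X_a)$. With $Q=KN^2e^{KNr}$ it yields
\[
\E\big[H(0)-H_{ij}\big]\le Qb,\qquad\E\big[\chi_i\chi_j(H(0)-H_{ij})\big]\le Qb\,p_ip_j .
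\]
Since $\Psi_t=\E[f_if_jH_{ij}]$, the first bound implies $0\le H(0)-\Psi_t\le Qb+2p_{\max}$. By the second bound, (\ref{der}) and Lemma 2(a),
\[
\big|\E[f_i'f_j'(H_{ij}-\Psi_t)]\big|\le KN^4e^{KNr}p_ip_j(b+p_{\max}).
\]
By Cauchy--Schwarz, $\sum_{j\ne i}|\rho_{ij}|p_j\le\sqrt{\mu b}$. Thus (\ref{int}) bounds the derivative of $e^{-\Gamma_t}\Psi_t$ by the stated error, since $\Gamma_t\ge0$. \eop

When one subsystem is held fixed, the other has a partition function $\sum_\sigma w_\sigma e^{\lambda X_\sigma}$. Let $\Delta_w$ be the error of its REM version. We assume
\begin{equation}\label{w}
w_\sigma\ge0,\qquad 0<\max_\sigma w_\sigma\le\frac1D\sum_\sigma w_\sigma,\qquad D=2^{hN+o(N)},\quad h>0 .
\end{equation}
Let $w_i$ be the larger of the two weights in the pair $i$, and take $s_i=sw_i$. Define $\bar s$ by $\mu(\bar s)=\exp(N^{0.9})$.

Rescaling $w$ only rescales $s$, so suppose for now that $\sum w_\sigma=1$. Concavity gives $p_i\ge Dw_i\,p(s/D)$, and hence $\mu\ge\frac D2p(s/D)$. Together with (\ref{slope}), this shows that for $s\le\bar s$
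\begin{equation}\label{reg}
p_{\max}\le\frac{2\mu}D,\qquad x_i\ge c\sqrt N,\qquad c\le\frac{d\ln\mu}{d\ln s}\le1 .
\end{equation}

\begin{lemma}
Let $P$ be odd. The following hold uniformly in weights satisfying (\ref{w}).

{\rm(a)} If $|k|\le N^{2/3}$, then $|\Delta_w|\le e^{o(N)}/D$.

{\rm(b)} If $w_\sigma=w_{-\sigma}$, then $\Delta_w=\int_0^\infty(\Psi_R-\Psi_I)\,ds/s+O(1/D)$, and the integrand is nonnegative.

{\rm(c)} Under both conditions, $\Gamma\le e^{o(N)}\mu\,p_{\max}$ and
\begin{equation}\label{main}
\Delta_w=(1+o(1))\int_0^{\bar s}\Gamma e^{-\mu}\,\frac{ds}s+O(1/D).
\end{equation}
\end{lemma}

\noindent{\it Proof.} The pair $i$, with weights $w_i^\pm$, contributes to $e^{-sZ}$ the factor
\[
F_i(X_i)=\exp\big(-sw_i^+e^{\lambda X_i}-sw_i^-e^{-\lambda X_i}\big).
\]
In this proof $\Psi_R,\Psi_I,\Psi_t$ are formed with the $F_i$. For even weights $F_i=f_i$.

First compare $\Psi_I$ with $\Psi_{\rm REM}$. Put $e_i^\pm=1-\E\exp(-sw_i^\pm e^{\lambda\xi})$, so that $p_i/2\le\max e_i^\pm\le p_i$. An increasing and a decreasing function of $\xi$ are negatively correlated, so
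\[
1-e_i^+-e_i^-\le\E F_i\le(1-e_i^+)(1-e_i^-).
\]
The right side is the REM factor. Therefore
\begin{equation}\label{anti}
\Psi_{\rm REM}\le e^{-\mu/2},\qquad0\le\Psi_{\rm REM}-\Psi_I\le K\mu\,p_{\max}\,e^{-\mu/2}.
\end{equation}

Next let $s\ge\bar s$. If $|k|\le N^{2/3}$, put $\eta^2=2\lambda^2N^{-1/3}$. By (\ref{max}) and (C),
\[
\Psi_R(s)\le\E\Psi_{\rm REM}\big(se^{\eta\xi-\eta^2/2}\big)
\le\Prob(\xi<-4\sqrt N)+\Psi_{\rm REM}\big(se^{-KN^{5/6}}\big)\le e^{-5N}.
\]
The last step uses $\mu(\theta s)\ge\theta\mu(s)$ for $\theta\le1$. The bound $e^{-5N}$ holds for $\Psi_{\rm REM}$ and $\Psi_I$ directly by (\ref{anti}). By Jensen's inequality each of these functions is also at most $\E(sZ)^{-1}\le e^{\lambda^2/2}/s$. Moreover $\bar s\ge e^{-\lambda^2/2}$, because $\mu\le2se^{\lambda^2/2}$. Hence each of them satisfies
\begin{equation}\label{tail}
\int_{\bar s}^\infty\Psi\,\frac{ds}s\le KNe^{-5N}.
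\end{equation}
By (\ref{reg}), (\ref{anti}) and (\ref{tail}), $\int_0^\infty(\Psi_{\rm REM}-\Psi_I)\,ds/s=O(1/D)$. Now (\ref{log}) and (A) prove (b).

For (c), the bound on $\Gamma$ follows from Lemma 2(b), (\ref{row}) and (\ref{max}). For $s\le\bar s$, the quantities $\Gamma$, $b$ and $\mu p_{\max}$ are at most $e^{o(N)}/D$. Lemma 3 then gives
\[
\Psi_R-\Psi_I=(1+o(1))\Gamma e^{-\mu}+O\big(e^{o(N)}\mu D^{-3/2}\big),
\]
which we integrate using (\ref{reg}).

For (a), note that $|F_i'|\le\lambda\chi_i$ and $|F_i''|\le K\lambda^2\chi_i$. Put $\alpha_i=\E F_i'/\E F_i$. For $s\le\bar s$, the derivative of $\Psi_t$ at $t=0$ is $\Psi_I\sum_{i<j}\rho_{ij}\alpha_i\alpha_j$. By (\ref{row}) its absolute value is at most $e^{o(N)}\mu p_{\max}$. A second differentiation and Lemma 2(a) give
\[
\Big|\frac{d^2\Psi_t}{dt^2}\Big|\le e^{o(N)}\sum_{i<j,\ i'<j'}|\rho_{ij}\rho_{i'j'}|\prod_{a\in\{i,j,i',j'\}}p_a\le e^{o(N)}(\mu+\mu^2+\mu^3)\,b .
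\]
The three terms correspond to two, three and four distinct indices. Thus $|\Psi_R-\Psi_I|\le e^{o(N)}\mu/D$, and integration proves (a). \eop

We can now treat one model.

\medskip\noindent{\it Proof of Theorem 1.} Take $w=1$, $D=M$ and $\lambda=\lambda_1$, so that $\mu=Lp(s)$. First let $P$ be odd and $|k|\le N^{2/3}$. Since $L/n\ge c\sqrt N$, Lemma 2(c) and (\ref{row}) give, for $s\le\bar s$,
\begin{equation}\label{gam}
\Gamma\ge(1+o(1))\frac{\mu^2x_s^4}{4n}.
\end{equation}
If $k=O(1)$, this is an equality. Indeed, $\gamma_{ij}=O(1)$ for the $O(N^2)$ pairs $j$ within distance 2 of $i$. For the others we use (\ref{far}) and Lemma 2(b). So
\[
\sum_{j\ne i}\gamma_{ij}=(1+o(1))\frac{x_s^4L}{2n}+O(N^2),
\]
and the first term has order $N^{5/2}$.

For fixed $\mu$, both $x_s/\lambda$ and $d\ln\mu/d\ln s$ tend to $m_0=\min(1,B_c/B)$, by (\ref{slope}). Dominated convergence in (\ref{main}) gives
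\[
\Delta^0\ge(1+o(1))\frac{m_0^4\lambda^4}{4n}\int_0^\infty\mu^2e^{-\mu}\frac{d\mu}{m_0\mu}
=(1+o(1))\frac{B\min(B,B_c)^3N^2}{16\,n},
\]
with equality if $k=O(1)$. Also $n\le(1+o(1))2^N\sqrt{2/(\pi N)}$, again with equality if $k=O(1)$.

Next let $P$ be any odd number. Flipping the first spin divides the $L$ indices into blocks of two, with correlation $\pm k/N$ in each block. By (B),
\[
\Psi_R\ge\Psi_I\big(1+\tfrac12Lp^2\gamma(k/N)\big).
\]
In Lemma 4(b) keep only the range $1\le\mu\le2$. Lemma 2(c) gives $\Delta^0\ge2^{-N}(ce^{c|k|}-K)$. Together with the previous bound, this proves all the claims for odd $P$.

Finally let $P$ be even, and put $g(x)=\exp(-se^{\lambda x})$. Then $\Psi=\E\prod_ig(X_i)^2$ and $\Psi_{\rm REM}=(\E g)^{2L}$. We claim that
\begin{equation}\label{tilt}
\Psi(s)\ge\psi(s)^L,\qquad\psi(s)=\min_a\E\big[g(\xi)^2e^{a\xi}\big].
\end{equation}
Weight the disorder by $e^{-sZ}/\Psi$. Spin flips act transitively on the $X_i$, and $\sum_iX_i=0$. So $X_1$ still has mean zero. Its density $\varphi_1$ is $\varphi g^2$ times a log-concave function, by (D). The probability density $\varphi_2$ proportional to $\varphi g^2e^{ax}$, with the minimizing $a$, also has mean zero.

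We compare them by the crossing argument of \cite{KN}. The ratio $\varphi_1/\varphi_2$ is log-concave, so $\{\varphi_1\ge\varphi_2\}$ is an interval. If it is unbounded, equality of the masses and means forces $\varphi_1=\varphi_2$. Otherwise subtract from $e^{\lambda x}$ the affine function that agrees with it at the endpoints. In both cases $\int e^{\lambda x}(\varphi_1-\varphi_2)\le0$, and hence
\[
-\frac{d\ln\Psi}{ds}=2L\int e^{\lambda x}\varphi_1\le2L\int e^{\lambda x}\varphi_2=-L\frac{d\ln\psi}{ds}.
\]
Since $\Psi(0)=1$ and $\psi\le1$, this proves (\ref{tilt}).

Let $s\le\bar s$. Integration by parts gives $|\E\xi g^2|\le2\lambda p$. From $e^y\ge1+y+\max(y,0)^2/2$ we obtain
\[
\psi\ge\min_a\big(\E g^2-2\lambda p|a|+a^2/8\big)=(\E g)^2+{\rm Var}\,g-8\lambda^2p^2 .
\]
For $x\ge0$ we have $1-g\ge\chi_s/2$, so ${\rm Var}\,g\ge\frac18\E\chi_s^2-p^2$. By Lemma 2(c) with $\rho=1$, this is at least $p^2e^{cN}$. Therefore $\Psi\ge\Psi_{\rm REM}(1+Lp^2e^{cN})$ for all $s\le\bar s$. The range $1\le\mu\le2$ contributes at least $2^{-N}e^{cN}$ to (\ref{log}). The range $s>\bar s$ contributes at least $-KNe^{-5N}$, by (\ref{tail}) for $\Psi_{\rm REM}$. \eop

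We turn to two models, and replace them by REMs one at a time:
\begin{equation}\label{split}
\Delta=\E\Delta_{w^1}+\E\Delta_{w^2},\qquad
w^1_\sigma=\sum_\tau C_{\sigma\tau}e^{\lambda_2Y_\tau},\qquad
w^2_\tau=\sum_\sigma C_{\sigma\tau}e^{\lambda_1X_\sigma}.
\end{equation}
In the first term $Y$ is a $P$-spin field and $\lambda=\lambda_1$. In the second $X$ is a REM and $\lambda=\lambda_2$. Both sets of weights satisfy (\ref{w}) for every realization. For example, $w^1_\sigma\le\sum_\tau e^{\lambda_2Y_\tau}\le D^{-1}\sum_{\sigma'} w^1_{\sigma'}$.

\medskip\noindent{\it Proof of Theorem 2.} The first claim follows from Lemma 4(a). For the second, the weights are even, and Lemma 2(b) with (\ref{max}) gives $\Gamma\le KN^2\sum\rho_{ij}^2p_ip_j$. By (\ref{reg}) and (\ref{main}), it suffices to bound this sum by $K\mu^2/D$.

Extend $p_i$ to an even function $p_\sigma$. Let $W(A)$ be the probability that two independent random $P$-sets have symmetric difference $A$. Then
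\[
4\sum_{i,j}\rho_{ij}^2p_ip_j=\sum_AW(A)\Big(\sum_\sigma p_\sigma\sigma_A\Big)^2 .
\]
Here $W(A)=0$ for odd $|A|$, and $W(A)=n^{-2}\binom{2\ell}\ell\binom{N-2\ell}{P-\ell}\le1/n$ for $|A|=2\ell$. Since $h<1$, we can fix $\varepsilon>0$ so that the sets with $|A|\notin[\varepsilon N,(1-\varepsilon)N]$ have total probability at most $1/D$. They contribute at most $4\mu^2/D$. For the other sets, Stirling's formula gives $W(A)\le K2^{-N}$. By Parseval's identity they contribute at most $K\sum p_\sigma^2\le K\mu^2/D$. \eop

\noindent{\it Proof of Theorem 3.} Let $S_\sigma$ be the set of the $D/2$ pairs permitted with $\sigma$. We identify it with the Hamming sphere of radius $d_0$. A point of this sphere has $N_\ell=\binom{d_0}\ell\binom{N-d_0}\ell$ others at distance $2\ell$, where $1\le\ell\le d_0$. In steps (i)--(iv) we assume $k^2/N\to z<\infty$.

\smallskip
(i) {\it The sum over a sphere.} By (\ref{rec}), $N^\ell\rho(2\ell)\to{\rm He}_{2\ell}(\sqrt z)$ for fixed $\ell$, where ${\rm He}_d$ are the monic Hermite polynomials for $\varphi$. Cauchy's estimate in (\ref{gen}) on the circle $|x|^2=d/(N-d)$, with Stirling's formula, gives
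\[
\binom Nd\rho(d)^2\le K\sqrt d\;e^{2|k|\sqrt{d/(N-d)}}\le Ke^{K\sqrt d}\qquad(1\le d\le2d_0).
\]
Also $N_\ell/\binom N{2\ell}\le e^{-\ell(1-2d_0/N)^2}$, by Hoeffding's bound for the hypergeometric law \cite{Ho}. Dominated convergence yields
\begin{equation}\label{T}
T:=\sum_{\ell\ge1}N_\ell\,\rho(2\ell)^2\longrightarrow\sum_{\ell\ge1}\Big(\frac{1-q^2}4\Big)^\ell\frac{{\rm He}_{2\ell}(\sqrt z)^2}{(\ell!)^2}.
\end{equation}
Mehler's formula reads $\sum_d\omega^d{\rm He}_d(\sqrt z)^2/d!=e^{z\omega/(1+\omega)}/\sqrt{1-\omega^2}$. Averaging it over $\theta$ shows that the limit in (\ref{T}) equals the first two terms of (\ref{G}).

Now apply Lemma 2(b). For $\ell=1$ we have $N\rho(2)\to z-1$, and we keep the hyperbolic cosine. For $\ell\ge2$ we expand it, using (\ref{far}). For all weights,
\begin{equation}\label{sph0}
\sum_{i<j\in S_\sigma}\gamma_{ij}\le KN^2D .
\end{equation}
If $x_i^2/N\to\zeta$ uniformly on $S_\sigma$, then
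\begin{equation}\label{sph}
\sum_{i<j\in S_\sigma}\gamma_{ij}=\tfrac18\zeta^2N^2D\,\big(G(z)+o(1)\big).
\end{equation}

\smallskip
(ii) {\it The first term of (\ref{split}) is $O(1/D)$.} Put $u=\sqrt{2N\ln2}$, so that $u/\lambda_1=B_c/B<1$. Let $\phi(a)$ be the maximum in (E) with $\lambda=\lambda_2$. Then $\phi'(a)=\max(a,\lambda_2)$, so
\[
\phi(u)-\phi(u\sqrt h)\le\vartheta\lambda_1u(1-\sqrt h),\qquad\vartheta=\max(J,B_c/B)<1 .
\]
By Lemma 4(a) and (E), $\ln w^1_\sigma$ has mean $\phi(u\sqrt h)+o(N)$, and $\ln\sum_\tau e^{\lambda_2Y_\tau}$ has mean $\phi(u)+o(N)$. Both are $\lambda_2$-Lipschitz functions of the couplings. Fix a small $\varepsilon>0$. By Gaussian concentration and Markov's inequality, with probability at least $1-e^{-cN}$,
\[
\ln w^1_i\le\phi(u)+\varepsilon N\ \text{ for all }i,\qquad
\ln w^1_i\ge\phi(u\sqrt h)-\varepsilon N\ \text{ for at least half of the }i .
\]
On this event let $s\le\bar s$. Some $i$ in that half has $p_i\le2\mu/L$, so $v_{s_i}\ge(1-o(1))u$ by (\ref{pb}). Consequently every $j$ has
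\[
v_{s_j}\ge u\big(1-\vartheta(1-\sqrt h)-K\varepsilon\big)\ge u(\sqrt h+c).
\]
By (\ref{pb}) again, $p_{\max}\le e^{-cN}/D$, and Lemma 4(c) gives $\Delta_{w^1}=O(1/D)$. The complementary event contributes $o(1/D)$, by Lemma 4(a).

\smallskip
(iii) {\it The frozen subsystem.} In the second term of (\ref{split}), put
\[
y_\sigma=e^{\lambda_1(X_\sigma-\max X)},\qquad \Xi_a=\sum_\sigma y_\sigma^a .
\]
For fixed $a>B_c/B$ we claim that
\begin{equation}\label{Xi}
\E\,\Xi_a^2\le K .
\end{equation}
Given $\max X=x$, the sum $\Xi_a-1$ consists of $M-1$ independent terms in $[0,1]$. Write $\bar\Phi(x)=\Prob(\xi>x)$. For $0\le x\le u$,
\[
\E\big[e^{a\lambda_1(\xi-x)};\,\xi\le x\big]\le\frac{\varphi(x)}{a\lambda_1-x}\le K\bar\Phi(x).
\]
For $x>u$ the left side is at most $\E e^{u(\xi-u)}=1/M$. Thus the conditional mean of $\Xi_a$ is at most $K(1+M\bar\Phi(x))$, which is trivially true for $x<0$ as well. The conditional variance is at most the conditional mean. Finally, $\bar\Phi(\max X)$ is the minimum of $M$ independent uniform variables, so its second moment is at most $2/M^2$. This proves (\ref{Xi}).

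\smallskip
(iv) {\it The second term of (\ref{split}).} Rescale the weights to $w_i=\sum_\sigma C_{\sigma i}y_\sigma$. Put $\hat p_\sigma=p(sy_\sigma)$ and $\nu=\frac D2p(s)$. Since $p$ is increasing and subadditive,
\begin{equation}\label{sub}
\max_\sigma C_{\sigma i}\hat p_\sigma\le p_i\le\sum_\sigma C_{\sigma i}\hat p_\sigma .
\end{equation}
In particular $\nu\le\mu$. Fix $B_c/B<m''<m'<m$ and write $\Xi=\Xi_{m''}$. By (\ref{slope}), whenever $\nu\le\exp(N^{0.9})$,
\begin{equation}\label{pow}
\hat p_\sigma\le p(s)y_\sigma^{m'},\qquad\mu\le\nu\,\Xi,\qquad m'\le\frac{d\ln\nu}{d\ln s}\le1 .
\end{equation}

We first discard the interaction between different spheres. From (\ref{sub}),
\[
\Big|p_ip_j-\sum_\sigma C_{\sigma i}C_{\sigma j}\hat p_\sigma^2\Big|\le\sum_{\sigma\ne\sigma'}C_{\sigma i}C_{\sigma'j}\hat p_\sigma\hat p_{\sigma'} .
\]
For the lower estimate, $p_ip_j$ dominates the largest term of the sum on the left, and each other term is dominated by a cross term. So, by Lemma 2(b), the quantity
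\[
\Gamma_0=\sum_\sigma\hat p_\sigma^2\sum_{i<j\in S_\sigma}\gamma_{ij}
\]
satisfies, for $s\le\bar s$,
\[
|\Gamma-\Gamma_0|\le e^{o(N)}\frac{\nu^2}{D^2}\sum_{\sigma\ne\sigma'}(y_\sigma y_{\sigma'})^{m'}\sum_{i\in S_\sigma,\ j\in S_{\sigma'}}\rho_{ij}^2 .
\]
Given the set of values $y_\sigma$, their positions form a uniform random permutation. For two random distinct positions, the inner sum has mean at most $D^2/n$, by (\ref{row}). Since $e^{-\mu}\le e^{-\nu}$, replacing $\Gamma$ by $\Gamma_0$ changes the mean of (\ref{main}) by at most $e^{o(N)}\E\,\Xi^2/n=o(1/D)$.

Now fix $\nu$. Then $s\le\bar s$ with probability tending to one, and $d\ln\nu/d\ln s\to m$. Fix also $\varepsilon>0$. The configurations with $y_\sigma<\varepsilon$ have $\sum y_\sigma^{m'}\le\varepsilon^{m'-m''}\Xi$. The number of the others is at most $\Xi/\varepsilon$. For each of the latter, (\ref{slope}) gives $\hat p_\sigma=(1+o(1))p(s)y_\sigma^m$. On their spheres $\varepsilon p(s)\le p_i\le\Xi p(s)$, so $x_i^2/N\to\zeta$ uniformly there, in probability. Two spheres at random distinct positions share on average at most $D^2/M=o(D)$ points.

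Apply (\ref{sph0}), (\ref{sph}) and (\ref{sub}), and let first $N\to\infty$ and then $\varepsilon\to0$. We obtain, in probability,
\[
\mu-\nu\,\Xi_m\to0,\qquad\frac D{N^2}\Gamma_0-\frac{\zeta^2}2G(z)\,\nu^2\,\Xi_{2m}\to0 .
\]
For all $s\le\bar s$ we have $DN^{-2}\Gamma_0e^{-\mu}\le K\nu^2e^{-\nu}\Xi$. With (\ref{Xi}) and (\ref{pow}), this justifies passing to the limit under the average and the integral. Hence
\begin{align*}
\frac D{N^2}\E\Delta_{w^2}
&=\frac{\zeta^2G(z)}{2m}\,\E\int_0^\infty\nu\,\Xi_{2m}\,e^{-\nu\Xi_m}d\nu+o(1)\\
&=\frac{\zeta^2G(z)}{2m}\,\E\frac{\Xi_{2m}}{\Xi_m^2}+o(1).
\end{align*}
The last ratio is the sum of the squared Gibbs weights of a REM at inverse temperature $mB>B_c$. So (E) and step (ii) give (\ref{two}).

\smallskip
(v) {\it The case $k^2/N\to\infty$.} By Lemma 4(b), both $\Delta_{w^1}$ and $\Delta_{w^2}$ are always at least $-K/D$. By (\ref{Xi}), there is a constant $K_0$ such that $\Xi\le K_0$ with probability at least $1/2$. We work on this event, with $1\le\nu\le2$. The bounds (\ref{sub}) and (\ref{pow}) do not depend on $P$. They give $\mu\le2K_0$, $p_{\max}\le K/D$ and $\Psi_I\ge c$. They also give $p_i\ge2/D$ on the sphere $S$ of the configuration with $y_\sigma=1$.

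Here $T\ge N_1\rho(2)^2\to\infty$. Fix any $A>0$ and put $t=\sqrt{A/T}\le1$. Let $R'$ have the off-diagonal entries $t\rho_{ij}$ inside $S$ and zero elsewhere. By (A), $\Psi_R\ge\Psi_{R'}$.

Since $N_\ell\ge cN^2$ for all $1\le\ell\le d_0$, the off-diagonal entries of $R'$ are at most $K\sqrt A/N$ in absolute value. For $R'$ we have $b\le KA/D$, and Lemma 2(b) gives $\Gamma\ge cAN^2/D$ for large $N$, with $c$ independent of $A$. By Lemma 3, $\Psi_{R'}-\Psi_I\ge cAN^2/D$. Lemma 4(b) now gives $\liminf D\Delta/N^2\ge cA$, and $A$ was arbitrary.

\smallskip
(vi) {\it The minimum.} The series (\ref{T}) is positive, because ${\rm He}_2$ and ${\rm He}_4$ have no common zero. The bracket in (\ref{G}) is nonnegative, so $G>0$. The integral in (\ref{G}) is strictly convex in $z$ and tends to infinity, and the bracket is convex. Using the symmetry $\omega\to-\omega$,
\[
G'(0)=-\frac1\pi\int_0^\pi\frac{\omega^2\,d\theta}{(1-\omega^2)^{3/2}}-\frac{1-q^2}{2\zeta}(\sinh\zeta-\zeta)<0 .
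\]
Thus $G$ has a unique minimum point $z_*>0$. Every $z\ge0$ is a limit of $k^2/N$ along odd $P$. The last claim of the theorem follows by passing to subsequences on which $k^2/N$ converges in $[0,\infty]$. \eop

The two optima have different origins. For one model with $k=O(1)$, the main error comes from the total number $n$ of couplings, which is largest at $P=N/2$. Under the constraint (\ref{ov}), the frozen subsystem confines its partner to a few spheres. The error then comes from close neighbours on a sphere, and moving $P$ away from $N/2$ weakens their correlation. The gain can be arbitrarily large: (\ref{G}) and (\ref{T}) give $G(0)\ge(1-q^2)/4$, while $G(1)=O((1-q^2)^2)$ as $q\to1$.

For two models outside the region $J^2<h$, $B>B_c$ we have proved only the upper bounds of Theorem 2. Even $P$ for two models, zero temperature and the ferromagnetic phase are not treated here. It would be interesting to know whether the same shift of $P$ also lowers the decoding error for correlated sources.

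\begin{thebibliography}{99}
\bibitem{De} B.~Derrida, Phys. Rev. Lett. {\bf 45} (1980) 79; Phys. Rev. {\bf B24} (1981) 2613.
\bibitem{GM} D.~Gross, M.~M\'ezard, Nucl. Phys. {\bf B240} (1984) 431.
\bibitem{So} N.~Sourlas, Nature {\bf 339} (1989) 693.
\bibitem{AS} A.~Allakhverdian, D.~Saakian, arXiv:cond-mat/9603181.
\bibitem{Sa} D.~Saakian, JETP Lett. {\bf 61} (1995), no.~8, as cited in \cite{AS}.
\bibitem{Ta0} M.~Talagrand, Probab. Theory Relat. Fields {\bf 117} (2000) 303.
\bibitem{BKL} A.~Bovier, I.~Kurkova, M.~L\"owe, Ann. Probab. {\bf 30} (2002) 605.
\bibitem{BS} A.~Bovier, A.~Schertzer, arXiv:2205.15080.
\bibitem{Pa} D.~Panchenko, arXiv:math/0405359.
\bibitem{LS} W.~Li, Q.-M.~Shao, Probab. Theory Relat. Fields {\bf 122} (2002) 494.
\bibitem{Si} Z.~\v Sid\'ak, Ann. Math. Statist. {\bf 39} (1968) 1425.
\bibitem{Ro} T.~Royen, Far East J. Theor. Stat. {\bf 48} (2014) 139.
\bibitem{DNS} A.~De, S.~Nadimpalli, R.~Servedio, arXiv:2012.12216.
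\bibitem{Mu} A.~Mulgund, arXiv:2607.14087.
\bibitem{Ka} J.-P.~Kahane, Ann. Sci. Math. Qu\'ebec {\bf 9} (1985) 105.
\bibitem{Pr} A.~Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 34} (1973) 335.
\bibitem{Ta} M.~Talagrand, Spin Glasses: A Challenge for Mathematicians, Springer, 2003.
\bibitem{KN} S.~Karlin, A.~Novikoff, Pacific J. Math. {\bf 13} (1963) 1251.
\bibitem{Ho} W.~Hoeffding, J. Amer. Statist. Assoc. {\bf 58} (1963) 13.
\end{thebibliography}

\end{document}
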